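# Master Bellman equation in the Wasserstein space: A critical volatility ratio in dimension one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether uniform ellipticity can replace the regularity in time and space assumed by Cosso, Gozzi, Kharroubi, Pham and Rosestolato for the Master Bellman equation. We work in dimension one, with a compact control set and bounded continuous coefficients. The drift is $\mathcal W_2$-Lipschitz in the measure. The controlled volatility is independent of the measure and takes values in $[\sigma_-,\sigma_+]$, with $\sigma_->0$. The answer changes at $\sigma_+/\sigma_-=3$. Below this ratio, comparison holds for bounded semicontinuous sub- and supersolutions, and the value function is the unique bounded continuous viscosity solution. Above it, we construct an uncontrolled example with smooth volatility in which the state equation has two strong solutions, semicontinuous comparison fails, and no bounded continuous viscosity solution exists. The ratio $3$ itself is not treated.

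## 1 Introduction

Our aim is to find out how much of the regularity used in the uniqueness theorem of Cosso, Gozzi, Kharroubi, Pham and Rosestolato [CGKPR] can be traded for non-degeneracy of the noise. Those authors study the optimal control of
$$dX_t=b(t,X_t,\mathbb P_{X_t},\alpha_t)\,dt+\sigma(t,X_t,\alpha_t)\,dB_t .$$
Their Corollary 5.2 identifies the value function as the only bounded continuous viscosity solution of the Master Bellman equation. Their coefficients are bounded, Hölder in time, Lipschitz in space and $\mathcal W_2$-Lipschitz in the measure, and $\sigma$ has bounded derivatives. No ellipticity is required.

One would expect ellipticity to make the regularity in $(t,x)$ superfluous, at least on the real line. A non-degenerate scalar diffusion with bounded measurable coefficients is unique in law [SV]. Girsanov's theorem transfers uniqueness to McKean–Vlasov equations whose drift is Lipschitz in total variation, see Lacker [L]. For $\mathcal W_2$-Lipschitz drifts, Huang, Ren and Wang [HRW] allow singularities in the drift, but keep a uniform Hölder condition and a Sobolev condition on $\sigma$. The counterexamples known to us have a drift that is only locally Lipschitz [Sc] or a Hölder diffusion coefficient [BNP].

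On the viscosity side, Cheung, Tai and Qiu [CTQ] treat $\mathcal W_1$-Lipschitz data with a strengthened notion of supersolution. Daudin, Jackson and Seeger [DJS] treat semilinear equations on the torus with constant non-degenerate noise and $\mathcal W_1$-Lipschitz data. The comparison theorems of [BEZ, BEHZ] rest on continuity conditions adapted to a Fourier metric. Since [CTQ] points out difficulties in the comparison proof of [CGKPR], we use from the latter only its definitions and its Itô formula.

We show that, for the metric $\mathcal W_2$ chosen in [CGKPR], the expectation above is correct only up to a critical value of $\kappa=\sigma_+/\sigma_-$. Let the dimension be one, the control set compact, the coefficients bounded and continuous, and $b$ Lipschitz for $\mathcal W_2$.

- If $\kappa<3$, comparison holds for bounded semicontinuous functions, and there is exactly one bounded continuous solution (Theorem 5.1 and Corollary 5.2). No modulus of continuity in $(t,x)$ is needed.
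- If $\kappa>3$, both conclusions fail in general, and so does uniqueness for the state equation (Theorem 6.1). In our example there is no control, $b$ does not depend on $x$, and $\sigma$ is smooth. The only departure from the hypotheses of [CGKPR] is that the derivatives of $\sigma$ grow polynomially at infinity.

The choice of metric matters. For $\mathcal W_1$-Lipschitz drifts the positive result holds for every $\kappa$. For $\mathcal W_p$-Lipschitz drifts with $1<p\le2$, the counterexample exists whenever $\kappa>(p+1)/(p-1)$. We know of no earlier result in which the well-posedness of these equations is decided by the ellipticity ratio of a law-independent volatility.

Both proofs concern the quantity $\int\rho^{-1}dx$, where $\rho$ is the density of the state. A change of size $\delta$ in the drift changes the distribution function by about $\delta$, and hence the quantiles by about $\delta/\rho$.

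For $\kappa<3$ we bound negative powers of $\rho$ by following the distance of a modified quantile function from the cone of monotone functions. This is a parabolic counterpart of Šverák's inequality for truncated determinants [Sv]. Integrating such inequalities over a scale parameter is an idea from the study of Burkholder's function, see [BM] and Guerra [G]. The resulting exponent has the same form as in Astala's theory [As].

For $\kappa>3$ we create many small regions of low density with a staircase laminate, a device due to Faraco [Fa]; see also [CFM, AFS]. Here it has to be realized on every time slice and at geometrically decreasing scales. For Sobolev estimates for linear parabolic equations on the line with measurable coefficients, and their limits, see [DL].

Section 2 sets up the control problem and Section 3 the Bellman equation. Section 4 contains the density estimate, Section 5 the comparison theorem, and Section 6 the counterexample. Appendix A derives optimality inequalities from the viscosity property.

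## 2 Mean field optimal control problem

**Wasserstein space.** We write $\mathcal P_2=\mathcal P_2(\mathbb R)$, with the topology of $\mathcal W_2$, and $\langle\mu,\psi\rangle=\int\psi\,d\mu$. A subset of $\mathcal P_2$ is relatively compact if and only if it has uniformly integrable second moments. The distance $\mathcal W_p$ equals the $L^p(0,1)$ distance between quantile functions.

**Assumptions.** Let $A$ be a compact metric space and $T>0$. The coefficients are real functions $b(t,x,\mu,a)$, $\sigma(t,x,a)$, $f(t,x,\mu,a)$ and $g(x,\mu)$ of $(t,x,\mu,a)\in[0,T]\times\mathbb R\times\mathcal P_2\times A$.

**Assumption (A).** *The functions $b,\sigma,f,g$ are bounded and continuous, and $0<\sigma_-\le\sigma\le\sigma_+$. We set $\kappa=\sigma_+/\sigma_-$.*

**Assumption (B$_p$).** *There is $K$ such that $|b(t,x,\mu,a)-b(t,x,\nu,a)|\le K\,\mathcal W_p(\mu,\nu)$ for all values of the arguments.*

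**Linear equations.** Let $\beta$ and $\varsigma$ be Borel functions, with $\beta$ bounded and $\sigma_-\le\varsigma\le\sigma_+$. We use three classical facts about the scalar equation
$$dX_t=\beta(t,X_t)\,dt+\varsigma(t,X_t)\,dB_t.\tag{2.1}$$

- **(F1)** For every initial time and law there is a weak solution, unique in law. Its law depends measurably on the starting point [SV, Exercises 7.3.3 and 6.7.4].
- **(F2)** Every weakly continuous curve of probability measures solving the Fokker–Planck equation of (2.1) is the flow of marginals of a weak solution [Fi, Theorem 2.6].
- **(F3)** The marginals have a density whose $L^2(dt\,dx)$ norm is bounded in terms of $T$, $\sigma_\pm$ and $\sup|\beta|$ [K, Theorem 2.3.4].

**Trajectories and value function.** Since the coefficients are only continuous, we use a weak formulation. A *feedback* is a Borel map $\pi:[0,T]\times\mathbb R\to\mathcal P(A)$. We write $h^\pi(t,x,\mu)=\int h(t,x,\mu,a)\,\pi(t,x)(da)$. By mollification in $(t,x)$, every feedback is a Lebesgue-a.e. limit of continuous feedbacks.

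A *trajectory from $(t,\mu)$* is a pair $(m,\pi)$, with $\pi$ a feedback and $m\in C([t,T];\mathcal P_2)$, such that
$$\langle m_s,\psi\rangle=\langle\mu,\psi\rangle+\int_t^s\Big\langle m_r,\ b^\pi(r,\cdot,m_r)\psi'+\tfrac12(\sigma^2)^\pi(r,\cdot)\psi''\Big\rangle dr\tag{2.2}$$
for all $s\in[t,T]$ and $\psi\in C_c^2(\mathbb R)$. Its reward is
$$J(m,\pi)=\int_t^T\langle m_r,f^\pi(r,\cdot,m_r)\rangle\,dr+\langle m_T,g(\cdot,m_T)\rangle .$$
The value $v(t,\mu)$ is the supremum of $J$ over all trajectories from $(t,\mu)$. Their existence is part of Proposition 3.3.

We shall twice pass to the limit in the following way. Suppose that $m^n\to m$ uniformly in $\mathcal P_2$, with $m$ continuous, that $s_n(r)\to r$ uniformly, and that the $\pi^n$ are feedbacks. The measures $dr\,m_r^n(dx)\,\pi^n(r,x)(da)$ are tight. A subsequence therefore converges weakly to $dr\,m_r(dx)\,\pi(r,x)(da)$ for some feedback $\pi$. By uniform continuity on compact sets, every bounded continuous $h$ satisfies
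$$\int_t^s\!\!\iint h(s_n(r),x,m^n_r,a)\,\pi^n(r,x)(da)\,m^n_r(dx)\,dr\ \longrightarrow\ \int_t^s\langle m_r,h^\pi(r,\cdot,m_r)\rangle\,dr.\tag{2.3}$$

**Lemma 2.1.** *Assume (A). Let $(m^n,\pi^n)$ be trajectories from $(t_n,\mu_n)\to(t,\mu)$. There is a trajectory $(m,\pi)$ from $(t,\mu)$ such that $J(m^n,\pi^n)\to J(m,\pi)$ along a subsequence. If $\pi^n\to\bar\pi$ Lebesgue-a.e., one can take $\pi=\bar\pi$.*

**Proof.** Extend $m^n$ by $\mu_n$ before $t_n$. By (F2), it is the flow of marginals of a process with $\mathbb E|X^n_s-X^n_r|^4\le C|s-r|^2$. Hence the curves $m^n$ are equicontinuous and have uniformly integrable second moments. The Arzelà–Ascoli theorem and (2.3) give the first claim.

By (F3), the densities of $1_{\{r>t_n\}}dr\,m_r^n(dx)$ converge weakly in $L^2$ along the same subsequence. If $\pi^n\to\bar\pi$ a.e. and $h\in C_c([0,T]\times\mathbb R\times A)$, then $h^{\pi^n}\to h^{\bar\pi}$ strongly in $L^2$. Thus $\pi=\bar\pi$ almost everywhere for $1_{\{r>t\}}dr\,m_r(dx)$. ∎

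## 3 Master Bellman equation

**Test functions.** We use the class $C_2^{1,2}$ of [CGKPR]. It consists of the continuous functions $\varphi$ on $[0,T]\times\mathcal P_2$ with the following properties. The lifting to $L^2$ has a continuous Fréchet derivative. The derivatives $\partial_t\varphi$, $\partial_\mu\varphi$ and $\partial_x\partial_\mu\varphi$ are jointly continuous. Finally, $|\partial_\mu\varphi|+|\partial_x\partial_\mu\varphi|\le C(1+x^2)$.

Along a trajectory, Itô's formula [CGKPR, Theorem 3.3] gives, in integrated form,
$$\frac{d}{dr}\varphi(r,m_r)=\partial_t\varphi+\Big\langle m_r,\ b^\pi\partial_\mu\varphi+\tfrac12(\sigma^2)^\pi\partial_x\partial_\mu\varphi\Big\rangle.\tag{3.1}$$

**Viscosity solutions.** For $\varphi\in C^{1,2}_2$, the function
$$H[\varphi](t,\mu)=\int\sup_{a\in A}\Big\{f+b\,\partial_\mu\varphi(t,\mu)(x)+\tfrac12\sigma^2\,\partial_x\partial_\mu\varphi(t,\mu)(x)\Big\}\,\mu(dx)$$
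is continuous in $(t,\mu)$. The Master Bellman equation is
$$\partial_tu+H[u]=0\quad\text{on }[0,T)\times\mathcal P_2,\qquad u(T,\mu)=\langle\mu,g(\cdot,\mu)\rangle.\tag{3.2}$$

**Definition 3.1.** A *subsolution* is a bounded upper semicontinuous function $u$ with $u(T,\mu)\le\langle\mu,g(\cdot,\mu)\rangle$ and the following property: if $\varphi\in C_2^{1,2}$ and $u-\varphi$ has a global maximum, equal to $0$, at a point with $t<T$, then $\partial_t\varphi+H[\varphi]\ge0$ at that point. *Supersolutions* are defined with lower semicontinuity, minima and the reverse inequalities. A *viscosity solution* is both; in particular it is bounded and continuous.

For bounded continuous functions this is the notion used in [CGKPR]. The next result is proved in Appendix A.

**Theorem 3.2.** *Assume (A) and fix $(t,\mu)$.*

1. *If $u$ is a subsolution, some trajectory from $(t,\mu)$ satisfies $u(t,\mu)\le J(m,\pi)$.*
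2. *If $u$ is a supersolution, then for every feedback $\pi$ some trajectory $(m,\pi)$ from $(t,\mu)$ satisfies $u(t,\mu)\ge J(m,\pi)$.*

**Proposition 3.3.** *Assume (A). Every feedback has a trajectory from every initial condition. The function $v$ is a subsolution. If it is continuous, it is a viscosity solution.*

**Proof.** When $f=g=0$, the zero function is a supersolution. Indeed, suppose $\varphi$ has a maximum at $(t,\mu)$, $t<T$. Let $\alpha(x)$ be a Borel maximizer in $H[\varphi](t,\mu)$ and let $\xi$ have law $\mu$. Itô's formula for
$$\xi+b(t,\xi,\mu,\alpha(\xi))(s-t)+\sigma(t,\xi,\alpha(\xi))(B_s-B_t)$$
gives $\partial_t\varphi+H[\varphi]\le0$ at $(t,\mu)$. Theorem 3.2(2) now provides the trajectories.

By Lemma 2.1, $v$ is upper semicontinuous and its supremum is attained. Trajectories can be restricted and concatenated. Hence
$$s\mapsto v(s,m_s)+\int_t^s\langle m_r,f^\pi\rangle\,dr$$
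is nonincreasing along every trajectory and constant along an optimal one. Applying (3.1) along an optimal trajectory, bounding the integrand by $\partial_t\varphi+H[\varphi]$, and letting $s\downarrow t$ gives the subsolution inequality.

Suppose that $v$ is continuous and $v-\varphi$ has a minimum at $(t,\mu)$, $t<T$. Let $k(x,a)$ be the expression in braces in $H[\varphi](t,\mu)$. For every continuous feedback $\pi$, monotonicity and (3.1) give $\partial_t\varphi+\langle\mu,k^\pi\rangle\le0$. Take $\pi(x)(da)$ proportional to $e^{nk(x,a)}\lambda(da)$, where $\lambda\in\mathcal P(A)$ has full support, and let $n\to\infty$. ∎

## 4 Negative powers of the density

The following estimate uses only the bounds on the volatility.

**Theorem 4.1.** *Let $X_t=x_0+\int_0^t\varsigma_r\,dB_r$, where $x_0\in\mathbb R$ and $\varsigma$ is progressively measurable with values in $[\sigma_-,\sigma_+]$. Let $N$ be an independent standard normal variable and $0<\varepsilon\le\sigma_-/3$. Denote by $F(t,\cdot)$ and $\rho(t,\cdot)$ the distribution function and density of $Y_t=X_t+\varepsilon N$. If $q>1$ and $\kappa(q-1)<q+1$, then*
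$$\int_0^T\!\!\int_{\mathbb R}\big(F(1-F)\big)^q\rho^{1-q}\,dx\,dt\le C(q,\sigma_-,\sigma_+,T).$$

**Proof.** The argument has three steps.

*Step I. The quantile function.* After a dilation of space we may assume that $\varsigma^2/2\in[1/\kappa,\kappa]$ and $\varepsilon\le1/2$. By taking moving averages in time and using Fatou's lemma, we may also assume that $\varsigma$ has continuous paths.

Let $\zeta_\varepsilon$ be the density of $\varepsilon N$, and put
$$G(t,x)=\mathbb E\big[\tfrac12\varsigma_t^2\,\zeta_\varepsilon(x-X_t)\big],\qquad\gamma=G/\rho\in[1/\kappa,\kappa].$$
Itô's formula gives $\partial_tF=\partial_xG$. By the Cauchy–Schwarz inequality,
$$\int\frac{(\partial_xG)^2}{\rho}\,dx\le\kappa^2\int\mathbb E\big[\varepsilon^{-4}(x-X_t)^2\zeta_\varepsilon(x-X_t)\big]dx=\frac{\kappa^2}{\varepsilon^2}.$$

Let $Q(t,y)$, $0<y<1$, be the inverse of $F(t,\cdot)$, and let $\bar G(t,y)=G(t,Q(t,y))$. Then $\partial_tQ=-\partial_y\bar G$. The last display shows that $\bar G(t,\cdot)$ is bounded in $H_0^1(0,1)$. Thus $t\mapsto Q(t,\cdot)$ is Lipschitz in $L^2(0,1)$.

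From now on $\rho$ and $\gamma$ are evaluated at $(t,Q(t,y))$. Set
$$I(y)=y(1-y),\qquad\Lambda(y)=\log\frac y{1-y},\qquad z=\frac I\rho .$$
Note that $\Lambda'=1/I$. The integral to be estimated is $\int_0^T\!\int_0^1z^q\,dy\,dt$.

*Step II. Distance from the monotone cone.* Fix $\lambda\ge1$ and put
$$S=\lambda e^t,\qquad w=Q-S\Lambda,\qquad k=\bar G-I/S .$$
Then $k(t,\cdot)\in H_0^1(0,1)$, and
$$\partial_yw=\frac{z-S}{I},\qquad\partial_tw=-\partial_yk-\big(S\Lambda+I'/S\big).$$
Let $P$ be the projection of $L^2(0,1)$ onto the cone of nonincreasing functions, and let $E(t)=\frac12\|w-Pw\|_2^2$. At time $0$ the law is Gaussian, and the Gaussian tail bound gives $z\le2\varepsilon\le\lambda$. So $E(0)=0$.

The function $S\Lambda+I'/S$ is increasing, since its derivative is $S/I-2/S>0$. Also, $w-Pw$ has nonpositive scalar product with every element of the cone. Therefore, for a.e. $t$,
$$E'(t)=\int_0^1(w-Pw)\,\partial_tw\,dy\le-\int_0^1(w-Pw)\,\partial_yk\,dy.\tag{4.1}$$

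Recall that $Pw=\widehat W'$, where $\widehat W$ is the least concave majorant of $W(y)=\int_0^yw$; see for instance [NS]. Let $O=\{\widehat W>W\}$. At a point of $(0,1)\setminus O$, a supporting line of $\widehat W$ touches the smooth function $W$ from above. At such a point $Pw=w$ and $\partial_yw\le0$. In particular,
$$\{z>S\}\subset O.\tag{4.2}$$

On each component of $O$, the function $Pw$ is a constant $c$. We integrate by parts on that component, and all boundary terms vanish. At an endpoint inside $(0,1)$ we have $w=c$. If $0$ is an endpoint, then $|k(y)|\le C\sqrt y$, while $\liminf_{y\to0}\sqrt y\,|w(y)-c|=0$ because $w\in L^2$. The endpoint $1$ is treated in the same way.

Write $z_-=\min(z,z/\gamma)$ and $z_+=\max(z,z/\gamma)$. The integrand obtained is
$$h:=k\,\partial_yw=(z-S)\Big(\frac\gamma z-\frac1S\Big)=-\frac{\gamma}{zS}(z_--S)(z_+-S).$$
Since $h\le1+\kappa$, the limits at the endpoints and the sum over components are legitimate. Thus (4.1) becomes $E'\le\int_Oh\,dy$.

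We have $h\le0$ when $S\ge z_+$, and $h\ge0$ when $z\le S<z_+$. Together with (4.2), this gives $h1_O\le h1_{\{S<z_+\}}$. As $E(T)\ge0=E(0)$, we obtain
$$\int_0^T\!\!\int_0^1h\,1_{\{S<z_+\}}\,dy\,dt\ge0\qquad\text{for every }\lambda\ge1.\tag{4.3}$$

*Step III. Integration over $\lambda$.* For fixed $(t,y)$, regard $h$ as a function of $S>0$ and define
$$\Xi(L)=-\int_0^{L\wedge z_+}h\,S^{q-1}dS=\frac\gamma z\int_0^{L\wedge z_+}(z_--S)(z_+-S)S^{q-2}dS .$$
We have $\gamma z_+\ge z$ and $z_-/z_+\ge1/\kappa$. Hence, for $L\ge z_+$,
$$\Xi(L)=\frac{\gamma z_+^{q+1}}{qz}\Big(\frac{z_-/z_+}{q-1}-\frac1{q+1}\Big)\ge c_qz^q,\qquad c_q=\frac1q\Big(\frac1{\kappa(q-1)}-\frac1{q+1}\Big)>0 .$$
The function $\Xi$ first increases from $0$ and then decreases to this value, so $\Xi\ge0$. Moreover $-h\le z/S$ for $S<z_+$, so $\Xi(L)\le zL^{q-1}/(q-1)$.

Multiply (4.3) by $\lambda^{q-1}$ and integrate over $1<\lambda<n$. Fubini's theorem applies because $h$ is bounded above, and gives
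$$\iint e^{-qt}\,\Xi(ne^t)\,dy\,dt\le\iint e^{-qt}\,\Xi(e^t)\,dy\,dt\le\frac1{q-1}\iint z\,dy\,dt .$$
By Fatou's lemma, the lower limit of the left side is at least $c_qe^{-qT}\iint z^q$. Finally, if $Y_t'$ is an independent copy of $Y_t$,
$$\int_0^1z\,dy=\int F(1-F)\,dx=\tfrac12\mathbb E|Y_t-Y_t'|\le\sqrt{2\kappa T+1}.\qquad∎$$

**Proposition 4.2.** *Let $m^0,m^1$ be the flows of marginals of (2.1) for two bounded Borel drifts $\beta^0,\beta^1$, with the same $\varsigma$ and the same initial law $\mu\in\mathcal P_2$ at time $0$. Suppose that $|\beta^1(r,x)-\beta^0(r,x)|\le\omega(r)$ with $\omega$ bounded and Borel. If $p=2$ and $\kappa<3$, or if $p=1$, there is $\Theta\in L^1(0,T)$ such that*
$$\mathcal W_p(m_t^0,m_t^1)^2\le\Theta(t)\int_0^t\omega(r)^2dr\qquad\text{for a.e. }t.$$

**Proof.** By (F1) and the convexity of $\mathcal W_p^2$, it suffices to treat $\mu=\delta_{x_0}$, with a function $\Theta$ that is measurable in $x_0$ and has integral bounded independently of $x_0$.

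Let $X$ solve (2.1) without drift, and fix $t$. Let $Z^i$ be the stochastic exponential of $\int(\beta^i/\varsigma)(r,X_r)\,dB_r$ at time $t$. Then $X_t$ has law $m_t^i$ under $Z^i\mathbb P$. All positive and negative moments of $Z^i$ are bounded, uniformly in $t$ and $x_0$. From $|Z^1-Z^0|\le(Z^1+Z^0)|\log Z^1-\log Z^0|$ and the Burkholder–Davis–Gundy inequality, we get
$$\|Z^1-Z^0\|_r^2\le C_r\int_0^t\omega^2,\qquad2\le r<\infty.\tag{4.4}$$
For $p=1$ this suffices, because $\mathcal W_1(m^0_t,m^1_t)\le\mathbb E\big[|X_t-x_0|\,|Z^1-Z^0|\big]$.

Now let $p=2$ and $\kappa<3$. Choose $q>2$ with $\kappa(q-1)<q+1$, and define $r$ by $2/q+8/r=1$. We use the notation of Theorem 4.1. Let $F^i,\rho^i$ be the distribution function and density of $Y_t$ under $Z^i\mathbb P$. Since $\mathbb E[Z^1-Z^0]=0$, the inequalities of Hölder and Jensen give
$$|F^1-F^0|\le2\|Z^1-Z^0\|_r\,I(F)^{1-1/r},\qquad\frac{\rho}{\rho^0}(x)\le\mathbb E\Big[\frac1{Z^0}\,\Big|\,Y_t=x\Big].$$

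The quantile function of $(1-\theta)F^0+\theta F^1$ has a $\theta$-derivative whose squared $L^2$ norm is at most $(1-\theta)^{-1}\int(F^1-F^0)^2/\rho^0\,dx$. Integration in $\theta$ gives Peyre's inequality [P], which is the first inequality below. With the uniform variable $V=F(t,Y_t)$,
$$\mathcal W_2(\rho^0,\rho^1)^2\le4\int\frac{(F^1-F^0)^2}{\rho^0}dx\le16\|Z^1-Z^0\|_r^2\ \mathbb E\Big[z(t,V)^2\,I(V)^{-2/r}\,\frac1{Z^0}\Big].$$
Apply Hölder's inequality with exponents $q/2$, $r/4$, $r/4$. Since $\int_0^1I^{-1/2}<\infty$, the last expectation is at most $C(1+\int_0^1z^q\,dy)$. Take for $\Theta(t)$ a constant multiple of the lower limit of this quantity along $\varepsilon=1/n$. The claim follows from (4.4), Theorem 4.1 and Fatou's lemma. ∎

## 5 Comparison theorem and uniqueness below the critical ratio

**Theorem 5.1 (Comparison).** *Assume (A). Assume also either (B$_2$) and $\sigma_+<3\sigma_-$, or (B$_1$). Then each feedback has exactly one trajectory from each initial condition. Every subsolution $u_1$ and every supersolution $u_2$ of (3.2) satisfy $u_1\le v\le u_2$ on $[0,T]\times\mathcal P_2(\mathbb R)$.*

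**Proof.** Let $p=2$ in the first case and $p=1$ in the second. Let $(m^0,\pi)$ and $(m^1,\pi)$ be trajectories from $(t,\mu)$. By (F2), Proposition 4.2 applies on $[t,T]$ with
$$\varsigma^2=(\sigma^2)^\pi,\qquad\beta^i(r,x)=b^\pi(r,x,m_r^i),\qquad\omega(r)=K\,\mathcal W_p(m_r^0,m_r^1).$$
The function $y(s)=\int_t^s\omega^2$ satisfies $y'\le K^2\Theta y$ and $y(t)=0$. So $y=0$, and $m^0=m^1$. Existence was shown in Proposition 3.3.

Theorem 3.2(1) gives $u_1\le v$. By uniqueness, the inequality of Theorem 3.2(2) holds for every trajectory. Hence $v\le u_2$. ∎

**Corollary 5.2 (Uniqueness).** *Under the assumptions of Theorem 5.1, $v$ is the unique bounded continuous viscosity solution of (3.2).*

**Proof.** For a fixed feedback, Lemma 2.1 and uniqueness show that the reward is continuous in $(t,\mu)$. Thus $v$ is lower semicontinuous. By Proposition 3.3 it is a viscosity solution, and by Theorem 5.1 it is the only one. ∎

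## 6 A counterexample above the critical ratio

**Theorem 6.1 (Ill-posedness).** *Let $1<p\le2$, $T>0$ and $0<\sigma_-<\sigma_+$, with*
$$\frac{\sigma_+}{\sigma_-}>\frac{p+1}{p-1};$$
*for $p=2$ this means $\sigma_+>3\sigma_-$. There exist*

- *a function $\sigma\in C^\infty([0,T]\times\mathbb R)$ with values in $[\sigma_-,\sigma_+]$, all of whose derivatives have at most polynomial growth,*
- *a bounded function $b(t,\mu)$, uniformly $\frac12$-Hölder in $t$ and $\mathcal W_p$-Lipschitz in $\mu$,*
- *a law $\mu_0\in\mathcal P_2$ with a smooth positive density,*

*for which the following hold, with $A$ a single point, $f=0$ and $g(x)=\tanh x$.*

1. *The equation $dX_t=b(t,\mathbb P_{X_t})dt+\sigma(t,X_t)dB_t$, with $X_0$ of law $\mu_0$, has two strong solutions with different laws.*
2. *Equation (3.2) has no bounded continuous viscosity solution.*
3. *There are an upper semicontinuous subsolution $u_1$ and a lower semicontinuous supersolution $u_2$ with $u_1(0,\mu_0)>u_2(0,\mu_0)$.*

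We build the density first and read off the volatility afterwards. If $\partial_{xx}U>0$, then $\rho=\partial_{xx}U$ solves $\partial_t\rho=\partial_{xx}(\gamma\rho)$ with $\gamma=\partial_tU/\partial_{xx}U$. We call a smooth function $U$ *admissible* if $\partial_{xx}U>0$ and $1/\kappa\le\gamma\le\kappa$.

A *cell of width $\ell$* is a rectangle $[t_0,t_0+\ell^2]\times[x_0,x_0+\ell]$. Given $\eta>0$, its *core* is the time interval $[t_0+\eta\ell^2,\,t_0+(1-\eta)\ell^2]$. We put $U_0=t+x^2/2$.

**Lemma 6.2.** *Let $p>1$ and $\kappa>(p+1)/(p-1)$. There exist $0<\ell\le s<1$, $\theta>s^{p-1}$, $\eta\in(0,\frac14)$, a function $\Psi\in C_c^\infty((0,1)^2)$, and finitely many cells of width $\ell$ in $(0,1)^2$ with disjoint interiors, such that:*

1. *$U_1=U_0+\Psi$ is admissible;*
2. *$\partial_tU_1=\partial_{xx}U_1=s$ on each cell;*
3. *every $t\in[\eta,1-\eta]$ lies in the cores of at least $\theta/\ell$ cells.*

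**Proof.** Fix $\kappa'$ with $(p+1)/(p-1)<\kappa'<\kappa$. For $1/\kappa'<s<1$, define $\lambda_1,\lambda_2\in(0,1)$ by
$$\lambda_1s+(1-\lambda_1)\kappa'=1,\qquad\lambda_2s+(1-\lambda_2)\kappa's=1 .$$
Then $\lambda_1\lambda_2=(\kappa's-1)/(s(\kappa'-s))$. The function $\kappa's-1-s^p(\kappa'-s)$ vanishes at $s=1$, where its derivative is $p+1-\kappa'(p-1)<0$. We can therefore fix $s$ close to $1$ and $\theta$ with $s^{p-1}<\theta<\lambda_1\lambda_2$. Choose $\eta$ so small that the three factors below are positive and
$$(\lambda_1-2\eta)(\lambda_2-4\eta)(1-3\eta)>\theta.\tag{6.1}$$

*Step I. Oscillation in space.* By shrinking and mollifying a step function, choose a function in $C_c^\infty(0,1)$ that is symmetric about $\frac12$, has mean zero, takes values in $[s-1,\kappa'-1]$, and equals $s-1$ on an interval of length $\lambda_1-\eta$. Its first moment vanishes too, so it equals $\phi''$ for some $\phi\in C_c^\infty(0,1)$. Extend $\phi$ periodically.

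Let $\chi\in C_c^\infty(0,1)$ have values in $[0,1]$ and equal $1$ on $[\eta/3,1-\eta/3]$. For an integer $n\ge1/\eta$, set
$$\tilde U=U_0+n^{-2}\chi(t)\phi(nx)\qquad\text{on }[0,1]^2 .$$
Then $\partial_{xx}\tilde U\in[s,\kappa']$ and $\partial_t\tilde U=1+O(n^{-2})$. We fix $n$ so large that $\tilde U$ is admissible. There are disjoint open intervals $E_1,\dots,E_n$, each of length $(\lambda_1-\eta)/n$, such that $\partial_{xx}\tilde U=s$ and $\partial_t\tilde U=1$ on $[\eta/3,1-\eta/3]\times E_j$.

*Step II. Oscillation in time.* Let $\psi$ be smooth and $1$-periodic, with $s-1\le\psi'\le\kappa's-1$ and $\psi'=s-1$ on an interval of length $\lambda_2-\eta$. Choose cutoffs $\tilde\chi\in C_c^\infty(\eta/3,1-\eta/3)$ and $\chi_j\in C_c^\infty(E_j)$ with values in $[0,1]$. We require $\tilde\chi=1$ on $[\eta/2,1-\eta/2]$, and $\chi_j=1$ on an interval $E_j'$ of length $(\lambda_1-2\eta)/n$. Set
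$$U_1=\tilde U+\frac1{n'}\,\tilde\chi(t)\sum_{j=1}^n\chi_j(x)\,\psi\Big(n't+\frac jn\Big).$$
On the support of the new term, $\partial_{xx}U_1=s+O(1/n')$, and $\partial_tU_1$ is within $O(1/n')$ of $[s,\kappa's]$. We fix $n'\ge2$ so large that $U_1$ is admissible.

Let $t\in[\eta,1-\eta]$. The phases $n't+j/n$ are equally spaced modulo $1$. Hence, for at least $n(\lambda_2-3\eta)-1\ge n(\lambda_2-4\eta)$ indices $j$,
$$\partial_tU_1=\partial_{xx}U_1=s\quad\text{on }[t-\eta/n',\,t+\eta/n']\times E_j'.\tag{6.2}$$

*Step III. The cells.* Tile the plane with the staggered cells
$$\big[(i+k/n)\ell^2,\,(i+1+k/n)\ell^2\big]\times[k\ell,(k+1)\ell],\qquad i,k\in\mathbb Z,$$
and keep those in $(0,1)^2$ on which $\partial_tU_1=\partial_{xx}U_1=s$. Among any $n$ consecutive columns, at least $n(1-3\eta)$ contain a cell with $t$ in its core. If $\ell^2\le\eta/n'$, then by (6.2) the number of retained cells with $t$ in their core is at least
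$$n(\lambda_2-4\eta)\Big(\frac{\lambda_1-2\eta}{n\ell}-n-2\Big)(1-3\eta).$$
By (6.1), this exceeds $\theta/\ell$ for small $\ell$. ∎

We now iterate. The unit square is the only cell of generation $0$. The cells of generation $j+1$ are the parabolically rescaled copies of the cells of Lemma 6.2 inside each cell of generation $j$. Extend $\Psi$ by zero and set
$$U_{j+1}=U_j+\sum s^j\ell^{2j}\,\Psi\Big(\frac{t-t_0}{\ell^{2j}},\frac{x-x_0}{\ell^j}\Big),$$
where the sum runs over the corners $(t_0,x_0)$ of the cells $[t_0,t_0+\ell^{2j}]\times[x_0,x_0+\ell^j]$ of generation $j$.

**Lemma 6.3.** *Each $U_n$ is admissible. There is $c>0$, independent of $n$, such that $\partial_{xx}U_n\ge cs^n$ and:*

1. *for $t\in[\eta,1-\eta]$, there are at least $(\theta/\ell)^n$ non-overlapping intervals of length $\ell^n$ in $[0,1]$ on which $\partial_{xx}U_n(t,\cdot)=s^n$;*
2. *$\int_E\partial_{xx}U_n(t,x)\,dx\ge c|E|^2$ for every $t\in[0,1]$ and every interval $E\subset[0,1]$.*

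**Proof.** By induction, $\partial_tU_j=\partial_{xx}U_j=s^j$ on the cells of generation $j$. On such a cell, $(\partial_tU_{j+1},\partial_{xx}U_{j+1})$ is $s^j$ times a rescaled copy of $(\partial_tU_1,\partial_{xx}U_1)$. This gives admissibility and the lower bound. Iterating Lemma 6.2(3) gives item 1.

For item 2, let $j$ be the least integer with $3\ell^j\le|E|$. Then $s^j\ge\ell^j\ge\ell|E|/3$. If $n\le j$, the lower bound on $\partial_{xx}U_n$ suffices.

If $n>j$, then $U_n-U_j$ is supported in the interiors of the cells of generation $j$. Move each endpoint of $E$ inwards by at most $\ell^j$, so that it lies in no such interior at time $t$. We obtain an interval $E'$ with $|E'|\ge|E|/3$, at whose endpoints $\partial_xU_n=\partial_xU_j$. Hence
$$\int_E\partial_{xx}U_n\ge\int_{E'}\partial_{xx}U_j\ge cs^j|E|/3.\qquad∎$$

**Proof of Theorem 6.1.** We use only that $g$ is bounded and smooth with $g'>0$. By dilating time and space, it is therefore enough to treat $\sigma_-\sigma_+=2$ and a single horizon $T$ of our choice. The constraint on $\sigma$ then reads $\sigma^2/2\in[1/\kappa,\kappa]$.

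*Step I. The volatility and the first flow.* Fix $N\in\mathbb N$ with
$$(\theta s^{1-p})^N\ge2^{4+p}.\tag{6.3}$$
Let $w$ be a smooth function with bounded derivatives of every positive order, such that $w(x)-\log(2+|x|)$ is bounded and $w$ is constant on each $[2^k,2^k+1]$, $k\ge1$. Let $\mu_0$ have density $\rho_0$ proportional to $e^{-4w(x/R)}$. We fix $R\ge1$ so large that $|\rho_0''|\le\rho_0/2$.

Then $\mu_0\in\mathcal P_2$. With $x_k=R2^k$, the density $\rho_0$ equals a constant $c_k\ge c\,2^{-4k}$ on $I_k=[x_k,x_k+1]$. For $0\le t\le1$ define
$$U(t,x)=\int_{-\infty}^x(x-y)\rho_0(y)\,dy+t\rho_0(x)+\sum_{k\ge1}c_k\,(U_{Nk}-U_0)(t,x-x_k).$$
On $I_k$, the pair $(\partial_tU,\partial_{xx}U)$ is $c_k$ times the corresponding pair for $U_{Nk}$. Elsewhere it equals $(\rho_0,\rho_0+t\rho_0'')$, and the ratio of these lies in $[2/3,2]$. Since $\kappa>3$, the function $U$ is admissible. Put
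$$\rho=\partial_{xx}U,\qquad\gamma=\partial_tU/\rho,\qquad\sigma=\sqrt{2\gamma}.$$

Each derivative of $\sigma$ is bounded outside the intervals $I_k$. On $I_k$ it is bounded by $C^k$, with $C$ depending on its order. As $x_k\ge2^k$, it has polynomial growth.

The function $F^0=\partial_xU$ increases from $0$ to $1$ in $x$. So $m_t^0=\rho(t,x)dx$ is a probability measure. By (F2), $m^0$ is the flow of marginals of $dX=\sigma(t,X)dB$ with initial law $\mu_0$.

*Step II. The second flow.* Set
$$\alpha=\frac{\log2}{N\log(1/(s\ell))},\qquad\beta(t)=\big(t-\tfrac12\big)_+^M,$$
where $M\ge2$ is an integer with $(M+2)\alpha>2$. Let $m^1$ be the flow of marginals of $dX=\beta(t)dt+\sigma(t,X)dB$ with initial law $\mu_0$, and let $F^1$ be its distribution function. The difference $D=F^0-F^1$ solves
$$\partial_tD=\partial_x(\gamma\,\partial_xD)-\beta\,\partial_xD+\beta\rho,\qquad D(0,\cdot)=0 .$$
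It is the energy solution of this problem. Indeed, $D(t,\cdot)$ is bounded in $L^1\cap L^\infty$, and $\partial_xD$ and $\rho$ are square integrable by (F3).

Translation in $x$ by $\ell_\beta(t)=\int_0^t\beta$ removes the transport term. The resulting divergence-form operator has a fundamental solution $\Gamma$ which satisfies Aronson's bound [Ar]
$$\Gamma(t,x;r,y)\ge C^{-1}(t-r)^{-1/2}e^{-C|x-y|^2/(t-r)},\qquad C=C(\kappa).$$
Duhamel's formula gives
$$D(t,x)=\int_0^t\beta(r)\int\Gamma\big(t,x-\ell_\beta(t);r,y-\ell_\beta(r)\big)\rho(r,y)\,dy\,dr\ \ge0 .$$

Let $t=\frac12+\tau$ with $0<\tau\le\frac14$, and let $x\in I_k$. Restrict $r$ to $[\frac12+\frac\tau4,\frac12+\frac\tau2]$, and restrict $y$ to a subinterval of $I_k$ of length $\sqrt\tau$ containing $x$. On this set $\beta\ge(\tau/4)^M$ and the kernel is bounded below by a positive constant. By Lemma 6.3(2), the subinterval has $\rho(r,\cdot)$-mass at least $c\,c_k\tau$. Therefore
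$$F^0(t,\cdot)-F^1(t,\cdot)\ge c_k\delta\quad\text{on }I_k,\qquad\delta:=c\,\tau^{M+2},\tag{6.4}$$
with $c>0$ independent of $k$ and $\tau$.

*Step III. The distance between the flows.* For small $\tau$, let $k\ge1$ be the largest integer with $(s\ell)^{Nk}\ge2\delta$, and put $n=Nk$. By maximality, $2^{k+1}>(2\delta)^{-\alpha}$.

By Lemma 6.3(1), $I_k$ contains at least $(\theta/\ell)^n$ non-overlapping intervals of length $\ell^n$ on which $\rho(t,\cdot)=c_ks^n$. Let $x$ lie in the left half of one of them. Since $\delta s^{-n}\le\ell^n/2$, the point $x+\delta s^{-n}$ lies in the same interval. By (6.4),
$$F^1(t,x+\delta s^{-n})\le F^0(t,x+\delta s^{-n})-c_k\delta=F^0(t,x).$$
So the monotone transport from $m_t^0$ to $m_t^1$ moves $x$ by at least $\delta s^{-n}$. Summing over the left halves and using (6.3), we find
$$\mathcal W_p(m_t^0,m_t^1)^p\ge\Big(\frac\theta\ell\Big)^n\frac{c_ks^n\ell^n}2\,(\delta s^{-n})^p=\frac{c_k}2\,\delta^p(\theta s^{1-p})^{Nk}\ge c\,(2^k\delta)^p .$$
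Hence $\mathcal W_p(m_t^0,m_t^1)\ge c\,\tau^{(M+2)(1-\alpha)}$. This exponent is smaller than $M$. We can thus fix $T\in(\frac12,\frac34]$ such that
$$\mathcal W_p(m_t^0,m_t^1)\ge3\beta(t),\qquad0\le t\le T.\tag{6.5}$$

*Step IV. The drift.* Define
$$b(t,\mu)=\min\Big\{\beta(t),\ \big(\mathcal W_p(\mu,m_t^0)-\beta(t)\big)_+\Big\}.$$
This function is bounded and $1$-Lipschitz for $\mathcal W_p$, hence also for $\mathcal W_2$. It is $\frac12$-Hölder in $t$, because $m^0$ is. In particular (A) holds. By (6.5), for $i=0,1$,
$$b(t,\mu)=i\,\beta(t)\qquad\text{whenever }\mathcal W_p(\mu,m_t^i)\le\beta(t).\tag{6.6}$$
Since $\sigma$ is bounded and locally Lipschitz, the equations with drifts $0$ and $\beta$ have strong solutions for the same $X_0$ and $B$. By (6.6), both solve the McKean–Vlasov equation. This proves item 1. Moreover, since $D\ge0$ and (6.4) holds,
$$\langle m_T^1,g\rangle-\langle m_T^0,g\rangle=\int g'(x)D(T,x)\,dx>0.\tag{6.7}$$

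*Step V. Viscosity solutions.* For $t>\frac12$, the only trajectory from $(t,m_t^i)$ is $m^i$. To see this, suppose a trajectory agrees with $m^i$ up to some time in $[t,T)$. By continuity and (6.6), its drift equals $i\beta$ for a little longer. By (F1) and (F2), it then continues to agree with $m^i$.

Let $u$ be a bounded continuous viscosity solution. Theorem 3.2 gives $u(t,m_t^i)=\langle m_T^i,g\rangle$ for $t>\frac12$ and $i=0,1$. As $t\downarrow\frac12$, both $m_t^0$ and $m_t^1$ converge to $m_{1/2}^0$. This contradicts (6.7) and proves item 2.

By Proposition 3.3, the supremum $u_1$ of $\langle m_T,g\rangle$ over trajectories is a subsolution. The equation is linear, so the same proposition applied to $-g$ shows that the infimum $u_2$ is a supersolution. Item 3 follows from (6.7). ∎

**Remark 6.4.** Item 1 extends to $\mathbb R^d$: add independent Brownian coordinates with volatility $\sigma_-$, and let the drift depend on the first marginal. The positive results are proved only for $d=1$. We do not settle the case $p=2$, $\kappa=3$, nor the range $3\le\kappa\le(p+1)/(p-1)$ for $1<p<2$. We also do not decide whether comparison can fail, for $\kappa>3$, between a subsolution and a supersolution that are both continuous.

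## Appendix A. From viscosity inequalities to trajectories

We prove Theorem 3.2 by proximal aiming, a method that goes back to Krasovskii and Subbotin. See [CLSW], and [Av] for viability in Wasserstein spaces. Contact points come from the next lemma, which plays the role of the smooth variational principle of [CGKPR]. For related perturbation results of Stegall type, see [BL].

For $R\ge1$, define $\vartheta_R$ by $\vartheta_R(0)=\vartheta_R'(0)=0$ and $\vartheta_R''(x)=\min\{1,(|x|-R)_+\}$. Then $0\le\vartheta_R\le x^21_{\{|x|\ge R\}}$, and $\vartheta_R\ge x^2/8$ for $|x|\ge2R+2$. So a sequence $(\nu_n)$ in $\mathcal P_2$ is relatively compact as soon as $\inf_R\limsup_n\langle\nu_n,\vartheta_R\rangle=0$.

**Lemma A.1.** *Let $\Phi:[0,T]\times\mathcal P_2\to\mathbb R$ be upper semicontinuous and bounded above, and let $\varepsilon>0$. There is $\psi\in C^2(\mathbb R)$, with $\psi(0)=\psi'(0)=0$ and $0\le\psi''\le\varepsilon$, such that $\Phi(t,\mu)-\langle\mu,\psi\rangle$ attains its maximum.*

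**Proof.** Put $\varepsilon_k=\varepsilon2^{-k}$ and $\Phi_0=\Phi$. Given $\Phi_{k-1}$, choose $(t_k,\mu_k)$ at which it is within $\varepsilon_k^2$ of its supremum. Then choose $R_k$ with $\langle\mu_i,\vartheta_{R_k}\rangle\le\varepsilon_k$ for all $i\le k$, and set $\Phi_k=\Phi_{k-1}-\varepsilon_k\langle\mu,\vartheta_{R_k}\rangle$.

Let $\psi=\sum_{k\ge1}\varepsilon_k\vartheta_{R_k}$ and $\Phi_\infty=\Phi-\langle\mu,\psi\rangle$. Evaluation at $(t_k,\mu_k)$ gives $\sup\Phi_\infty\ge\sup\Phi_{k-1}-3\varepsilon_k^2$. Since $\Phi_\infty\le\Phi_k$, the measures of any maximizing sequence for $\Phi_\infty$ satisfy $\limsup_n\langle\nu_n,\vartheta_{R_k}\rangle\le3\varepsilon_k$ for every $k$. The sequence is therefore relatively compact. ∎

**Proof of Theorem 3.2.** In Steps I–III, $u$ is a subsolution. We may assume $t<T$.

*Step I. An embedding.* Consider the function $x^2$, the functions $\vartheta_j$ for $j\in\mathbb N$, and a countable subset of $C_c^2(\mathbb R)$ that is dense for the $C^2$ norm. List positive multiples of these as $\psi_1,\psi_2,\dots$, with $|\psi_k(0)|+|\psi_k'(0)|+\sup|\psi_k''|\le2^{-k}$. Define
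$$e(s,\nu)=\big(s,\langle\nu,\psi_1\rangle,\langle\nu,\psi_2\rangle,\dots\big)\in\ell^2,\qquad\mathcal D=\{(e(s,\nu),r):r\le u(s,\nu)\}\subset\ell^2\times\mathbb R .$$
For a Borel map $\alpha:\mathbb R\to A$, write $\mathcal L\psi=b\psi'+\frac12\sigma^2\psi''$, with all coefficients evaluated at $(s,x,\nu,\alpha(x))$. Set
$$V(s,\nu,\alpha)=\big((1,\langle\nu,\mathcal L\psi_1\rangle,\langle\nu,\mathcal L\psi_2\rangle,\dots),\ -\langle\nu,f\rangle\big).$$
One coordinate of $e$ is a multiple of the second moment, so $|V|\le C(1+|e(s,\nu)|)$.

*Step II. Approximate projections.* Let $y=(y',r)\in\ell^2\times\mathbb R$ and $\eta>0$. We claim that there are $(s,\nu)$ and $\alpha$ such that $\hat y=(e(s,\nu),\min\{r,u(s,\nu)\})\in\mathcal D$ satisfies
$$|y-\hat y|^2\le\operatorname{dist}(y,\mathcal D)^2+\eta,\qquad(y-\hat y)\cdot V(s,\nu,\alpha)\le\eta\ \text{ if }s<T.\tag{A.1}$$

Let $\Upsilon(w)=\varepsilon w-(r-w)_+^2$, an increasing $C^1$ diffeomorphism of $\mathbb R$. Apply Lemma A.1 to $\Upsilon(u)-|e-y'|^2$. We obtain $\psi$, a maximum point $(s,\nu)$ and a maximal value $c$. Comparison with any $(s',\nu')$ gives
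$$|y-\hat y|^2\le|y'-e(s',\nu')|^2+(r-u(s',\nu'))_+^2+2\varepsilon\sup|u|+\varepsilon\langle\nu',x^2\rangle .$$
This proves the first part of (A.1) for small $\varepsilon$. It also bounds the second moment of $\nu$ uniformly for $\varepsilon\le1$.

Let $\chi$ be smooth and nondecreasing, equal to the identity near the closed range of $u$, and constant near $+\infty$. Put
$$\varphi(s',\nu')=\chi\circ\Upsilon^{-1}\big(c+|e(s',\nu')-y'|^2+\langle\nu',\psi\rangle\big).$$
This function is constant where $|e|$ is large, so it belongs to $C_2^{1,2}$. It touches $u$ from above at $(s,\nu)$.

If $s<T$, let $\alpha$ be a Borel maximizer in $H[\varphi](s,\nu)$. Multiplying the subsolution inequality by $\Upsilon'(u(s,\nu))=\varepsilon+2(r-u(s,\nu))_+$ gives
$$2(y-\hat y)\cdot V(s,\nu,\alpha)\le\langle\nu,\mathcal L\psi\rangle+\varepsilon\langle\nu,f\rangle\le C\varepsilon .$$
The claim follows.

*Step III. An Euler scheme.* Let $0<h<1$ and $y_0=(e(t,\mu),u(t,\mu))\in\mathcal D$. Given $y_i$, apply (A.1) with $\eta=h^2$ to obtain $s_i,\nu_i,\alpha_i,\hat y_i$. Set $V_i=V(s_i,\nu_i,\alpha_i)$ and $y_{i+1}=y_i+hV_i$. Stop at the first index $N$ for which $s_N=T$ or $t+Nh\ge T$.

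Let $d_i=|y_i-\hat y_i|$. Since $d_i\le|y_i-y_0|+h$, we have $|V_i|\le C(1+|y_i|)$. By Gronwall's lemma, $y_i$ and $V_i$ are bounded independently of $h$. By (A.1),
$$d_{i+1}^2\le|y_{i+1}-\hat y_i|^2+h^2\le d_i^2+Ch^2,$$
so $d_i\le C\sqrt h$.

We read this estimate coordinate by coordinate. It gives $s_i=t+ih+O(\sqrt h)$, hence $t+Nh\to T$, and
$$\langle\nu_i,\psi_k\rangle=\langle\mu,\psi_k\rangle+h\sum_{l<i}\langle\nu_l,\mathcal L\psi_k\rangle+O(\sqrt h),\tag{A.2}$$
$$u(t,\mu)\le h\sum_{l<N}\langle\nu_l,f\rangle+u(s_N,\nu_N)+O(\sqrt h).\tag{A.3}$$

The second moments of the $\nu_i$ are bounded, and $|\mathcal L\vartheta_j|\le Cx^2/j$. So (A.2) yields
$$\limsup_{h\to0}\max_i\langle\nu_i,\vartheta_j\rangle\le\langle\mu,\vartheta_j\rangle+C/j .$$
Along a sequence $h\to0$, all the $\nu_i$ therefore lie in one compact subset of $\mathcal P_2$. On that set, $\nu\mapsto(\langle\nu,\psi_k\rangle)_k$ is a homeomorphism onto its image.

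Interpolate the $\nu_i$ and $\alpha_i$ as step functions of time, constant after $t+Nh$. By the Arzelà–Ascoli argument, a subsequence of the interpolated measures converges uniformly to some $m\in C([t,T];\mathcal P_2)$. By (2.3) and (A.2), there is a feedback $\pi$ for which (2.2) holds. Upper semicontinuity, the terminal inequality and (A.3) give $u(t,\mu)\le J(m,\pi)$. This proves item 1.

*Step IV. Supersolutions.* Let $u$ be a supersolution and $\pi$ a continuous feedback. The uncontrolled coefficients $b^\pi$, $((\sigma^2)^\pi)^{1/2}$, $-f^\pi$ and $-g$ satisfy (A). Since a supremum dominates an average, $-u$ is a subsolution for these coefficients. Item 1 gives a trajectory $(m,\pi)$ with $u(t,\mu)\ge J(m,\pi)$. For a general feedback, approximate it almost everywhere by continuous ones and apply Lemma 2.1. ∎
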